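# Θ(N log² N) shots for the gradient of a fixed-dimension quantum circuit with tomographic access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many shots are needed to estimate the gradient of an $N$-parameter circuit to root-mean-square Euclidean error $\delta$, with finite-step bias counted in full. The circuit is noiseless, has fixed dimension and unknown gates, and uses each parameter once. Each shot is one pass through it, with an input state and readout basis of our choice. In the worst case, estimators that are linear in the outcomes, including forward gradients and parameter shift, need $\Omega(N^2/\delta^2)$ shots. The optimum over all adaptive protocols is $\Theta(N\log^2N/\delta^2)$ for $\delta\le1/20$. It is attained by decoding Rademacher directions taken at a geometric ladder of step sizes. At high precision, and apart from a pilot run of negligible size, restricting to $r\le\frac12\log_2N$ step sizes makes the optimum $\Theta(r^2N^{1+1/(2r)}/\delta^2)$.

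## 1 Introduction

A shot taken at a randomly displaced parameter vector depends on every gate of a parameterised quantum circuit, so one may hope to read the whole gradient from few shots. Coyle et al. [1] develop this idea into forward gradient estimators, which contain SPSA [2] and the parameter-shift rule [3]. They show that their optimiser QUIVER meets a Cramér–Rao bound in a bias-neutral limit, and they single out the step size $\varepsilon$ as the decisive hyperparameter. That bound does not say what is achievable once the bias, computed exactly in [4], has to be paid for.

The benchmark is parameter shift, which reaches Euclidean error $\delta$ with $O(N^2/\delta^2)$ shots. The improvements we know of exploit parallel gates within a layer [5], or use known gates and quantum memory [6]. The lower bound of [7] concerns estimators that shift one parameter at a time.

The closest result is due to Dong, Kang and Niu [8]. They learn the $N$ unknown axes of a single-qubit pulse sequence by end-to-end tomography, scanning one common rotation angle. For smooth pulses their total squared error is of order $N^2/T$ after $T$ shots, which meets the Cramér–Rao bound for that design. To our knowledge, no sub-quadratic guarantee was known for circuits with unknown gates, even on one qubit.

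In this work, we settle the dependence on $N$ for circuits of fixed dimension whose input state and readout basis can be chosen. We prove three things.

1. **Lower bounds that count the bias.** Linear estimators need $\Omega(N^2/\delta^2)$ shots. Every protocol that makes one pass per shot needs $\Omega(N\log^2N/\delta^2)$, even with adaptivity and ancillas. Both bounds hold on a single qubit, for $\delta\le1/20$.
2. **LADDER: an optimal estimator.** We decode Rademacher shots against a learned model of the circuit. Starting with no knowledge of the gates, this takes $O(N\log^2N/\delta^2)$ shots. The constant is polynomial in the dimension.
3. **The value of each additional step size.** At high precision, and apart from a negligible pilot run, one step $\varepsilon\le1/4$ costs $\Theta\big((N/\varepsilon^2+N^2\varepsilon^2)/\delta^2\big)$. The best single step is therefore $\varepsilon\asymp N^{-1/4}$, with cost $N^{3/2}/\delta^2$. With $r\le\frac12\log_2N$ steps the optimum is $\Theta(r^2N^{1+1/(2r)}/\delta^2)$.

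## 2 Gradient recovery framework

Let $\theta\in\mathbb R^N$, $N\ge4$, be the displacement from the point at which the gradient is wanted. After moving all fixed gates to the end, we describe the circuit by a real orthogonal $D\times D$ matrix

$$R(\theta)=W e^{\theta_NB_N}\cdots e^{\theta_1B_1},\qquad B_j^\top=-B_j,\quad \|B_j\|_{\rm op}\le1. \tag{1}$$

Neither $W$ nor the $B_j$ are known. *Tomographic access* means that, for any $\theta$ and indices $a,b$, one shot returns $o\in\{\pm1\}$ with mean $R_{ab}(\theta)$. There are two standard cases.

- **Circuits on $q$ qubits** with gates $e^{-i\theta_jh_j/2}$, $\|h_j\|_{\rm op}\le1$. Here $R$ is the Pauli transfer matrix and $D=4^q-1$. Prepare a random product eigenstate of Pauli $b$, measure Pauli $a$, and multiply the two eigenvalues.
- **Orthogonal networks on $n$ qubits**, as trained in [1]. Here $R$ is the action on the single-excitation subspace and $D=n$. Prepare $|+\rangle$ on qubit $b$ and $|0\rangle$ elsewhere, and measure $\sigma_x$ on qubit $a$.

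For a loss $f=F(R(\theta))$ with $F$ known and smooth, the gradient at zero is $g_j=\langle\nabla F(W),WB_j\rangle$. A protocol has *error $\delta$* if $\mathbb E\|\hat g-g\|_2^2\le\delta^2$ on every circuit.

We distinguish two restricted kinds of protocol.

A *linear estimator* chooses $T$ experiments with $\pm1$ outcomes $o_t$, together with vectors $w_0,\dots,w_T$. The choice may be random, but is made before any outcome is seen. The output is $w_0+\sum_to_tw_t$. This covers parameter shift, SPSA, and forward gradients with any directions, stencil and preset shot allocation.

An *$r$-step protocol* fixes $r$ step sizes in $(0,\pi/2]$ in advance. In each round it uses the past to choose one of these steps, $\varepsilon$, and the numbers of shots to take at $\pm\varepsilon v$. It then draws $v$ uniformly from $\{\pm1\}^N$. It may also take shots at $\theta=0$, and at most $T_{\rm free}$ unrestricted shots, such as a pilot run. Its post-processing is arbitrary.

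**Table 1: Worst-case shots, multiplied by $\delta^2$, for fixed $D\ge3$.** Starred rows hold at high precision, with $T_{\rm free}=o(\delta^{-2})$.

| Protocol | Step sizes | Post-processing | $\delta^2\times$ shots |
|---|---|---|---|
| Parameter shift, SPSA, forward gradient | any | linear | $\Omega(N^2)$ |
| Rademacher* | one, $\varepsilon\le1/4$ | any | $\Theta(N/\varepsilon^2+N^2\varepsilon^2)$ |
| Rademacher* | best $r\le\frac12\log_2N$ | any | $\Theta(r^2N^{1+1/(2r)})$ |
| Unrestricted, attained by LADDER | any | any | $\Theta(N\log^2N)$ |

## 3 Lower bounds on one qubit

In this section the circuit $U(\theta)$ acts on one qubit and $f=\langle0|U^\dagger\sigma_xU|0\rangle$. A shot may use any input state, including one entangled with ancillas, and any measurement with finitely many outcomes. This is stronger than tomographic access, so padding $R$ with an identity block gives the same bounds in model (1) for every $D\ge3$. Proofs are in Appendix A.

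**Theorem 1 (Linear estimators).** A linear estimator with error $\delta\le1/2$ uses at least $N^2/(36\delta^2)$ shots.

Freedom to choose the input and readout therefore does not help linear estimators escape the quadratic cost. The next bound applies to all protocols.

**Theorem 2 (All protocols).** Let $m=N+1$. For every adaptive protocol using at most $T$ shots, there is a circuit on which

$$\mathbb E\|\hat g-g\|_2^2\ \ge\ \frac{m\ln^2m}{4\pi^2(T+5m)}.$$

In particular, error $\delta\le1/20$ requires $\Omega(N\log^2N/\delta^2)$ shots.

The hard circuits are the pulse sequences of [8], with every angle now controlled separately. Their outputs respond to *differences* between neighbouring rotation axes, while the gradient depends on the axes themselves. Recovering the gradient thus means recovering all prefix sums of those differences. The factor $\log^2N$ has the same origin as in differentially private counting [9], and we adapt the trace-norm argument used there [10].

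**Theorem 3 (Few step sizes).** Let $1\le r\le\frac12\log_2N$ and $\Lambda=r^2N^{1+1/(2r)}$. For every $r$-step protocol using at most $T$ shots, there is a circuit on which

$$\mathbb E\|\hat g-g\|_2^2\ \ge\ \frac{c\,\Lambda}{T+\Lambda(1+T_{\rm free}/N)},$$

where $c>0$ is absolute. For a single step $\varepsilon$ and $N\ge16$, the same holds with $\Lambda=N/\varepsilon^2+N^2\varepsilon^2$.

Hence $T=\Omega(\Lambda/\delta^2)$ whenever $1+T_{\rm free}/N\le c/(2\delta^2)$. The reason is that a step $\varepsilon$ randomises the qubit's frame over about $\varepsilon^{-2}$ gates. It is well matched only to variations of the axes on that length scale.

## 4 LADDER: multi-step gradient recovery

The estimator keeps a model $A=(A_1,\dots,A_N)$ of $B$, made of skew-symmetric contractions, and repeatedly halves its error. For tuples of matrices we write $\|A\|^2=\sum_j\|A_j\|_F^2$. Operators indexed by $j$ act on tuples componentwise.

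**Demodulating a shot.** Choose $a,b$ uniformly and set $Y=D^2\,o\,e_ae_b^\top$. For every matrix $G$,

$$\mathbb E[Y\mid\theta]=R(\theta),\qquad \mathbb E[\langle Y,G\rangle^2\mid\theta]=D^2\|G\|_F^2. \tag{2}$$

Let $\hat W$ be the average of $T_0$ such matrices at $\theta=0$, with singular values clipped at $1$. For a shot at $\theta=\varepsilon v$, put $P_0=I$ and $P_j=e^{\varepsilon v_jA_j}P_{j-1}$, and compute

$$X_j=\operatorname{skew}\big(v_j\,P_{j-1}P_N^\top\hat W^\top Y P_{j-1}^\top\big),\qquad j=1,\dots,N, \tag{3}$$

where $\operatorname{skew}(G)=(G-G^\top)/2$. When $A=0$ this is a forward gradient, up to scale. In general it correlates the outcome with $v_j$ in the frame that the model predicts at gate $j$.

**Combining step sizes.** On skew-symmetric matrices define

$$L_jG=GA_j-A_jG,\qquad S_j=\int_0^\varepsilon\cosh(sL_j)\,ds,\qquad H_j=\int_0^\varepsilon(\varepsilon-s)\cosh(sL_j)\,ds.$$

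The operator $L_j$ is skew-adjoint with norm at most $2$. For $\varepsilon\le1/4$ we therefore have

$$\varepsilon/2\preceq S_j\preceq\varepsilon,\qquad 0\preceq H_j\preceq\varepsilon^2/2. \tag{4}$$

For $\gamma\ge0$, define a filter $\mathcal F_\gamma$ on tuples by the backward recursion

$$\Delta_N=0,\qquad \Delta_{j-1}=(I+\gamma L_j^2)\Delta_j+L_ju_j,\qquad (\mathcal F_\gamma u)_j=L_j\Delta_j. \tag{5}$$

A *ladder* is a sequence $\varepsilon_k=\varepsilon_1K^{-(k-1)}$, $1\le k\le r$, with

$$K\ge2,\qquad \varepsilon_1\le1/4,\qquad N\varepsilon_r^2\le K.$$

A superscript $k$ refers to step $\varepsilon_k$. Set $\gamma_k=\varepsilon_k\varepsilon_{k+1}$ for $k<r$, and $\gamma_r=0$. Let $\mathcal I_1$ be the identity and $\mathcal I_k=-\mathcal F_{\gamma_{k-1}}(\gamma_{k-1}-H^k)$ for $k>1$.

A *refinement* averages (3) over $T_k$ independent shots at step $\varepsilon_k$, each with a fresh direction. Calling this average $\bar X^k$, it returns

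$$A'=A+\sum_{k=1}^r\mathcal M_k\bar X^k,\qquad \mathcal M_k=\big[\mathcal I_k-\mathcal F_{\gamma_k}(H^k-\gamma_k)\big](S^k)^{-1}. \tag{6}$$

**Proposition 4 (One refinement).** There are absolute constants $c_0,c_1>0$ with the following property. Suppose $\|B-A\|\le\rho$ and $K\sqrt D\,\varepsilon_1\rho\le c_0$. Take

$$T_0=\Big\lceil\frac{c_1D^4K^2}{\varepsilon_r^2\rho^2}\Big\rceil,\qquad T_k=\Big\lceil\frac{c_1D^4N\,(rK+\mathbf 1_{k=1}\varepsilon_1^{-2})}{\rho^2}\Big\rceil\quad(1\le k\le r).$$

Then $\mathbb E\|A'-B\|^2\le\rho^2/400$.

The condition on $\rho$ does not involve $N$. As the model improves, larger steps become admissible, much as longer sequences do in bootstrapped unitary estimation [11].

**The full estimator.** Put $\rho_i=2^i\delta/5$, and let $i_*$ be the least integer with $\rho_{i_*}\ge\sqrt{DN}$. Start from $A=0$. For $i=i_*,\dots,1$:

1. Take $\rho=\rho_i$, $K=2$ and $\varepsilon_1=\min\{1/4,\,c_0/(2\sqrt D\rho)\}$. Let $r\ge1$ be least with $N\varepsilon_r^2\le2$.
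2. Run $7i$ independent refinements from $A$. Select an output that lies within $\rho/3$ of more than half of the outputs, or any output if there is none. This is the usual median trick.
3. Clip the singular values of the selected tuple at $1$, project it onto the ball of radius $\rho$ about $A$, and call the result $A$.

Finally, return $\hat B=A$ and a fresh estimate $\hat W$ from $\lceil2D^4N/\delta^2\rceil$ shots.

**Theorem 5 (LADDER).** For every circuit (1) with tomographic access and every $0<\delta\le1$, the output satisfies

$$\mathbb E\big[\|\hat B-B\|^2+N\|\hat W-W\|_F^2\big]\le\delta^2. \tag{7}$$

The number of shots is

$$O\Big(\frac{D^4N\log^2N}{\delta^2}+D^5N\log^2\frac{DN}{\delta}\Big).$$

All the matrices involved are contractions. So (7) gives the plug-in gradient $\hat g_j=\langle\nabla F(\hat W),\hat W\hat B_j\rangle$ error $O(\delta)$, with a constant depending only on $F$ and $D$. For fixed $D$ the cost is $O(N\log^2N/\delta^2)$, matching Theorem 2. Each shot is processed with $O(N)$ operations on $D\times D$ matrices.

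**Theorem 6 (Matching Theorem 3).** Fix $D$ and let $0<\delta\le1$. With tomographic access, guarantee (7) is attained in each of the following ways.

(i) For $1\le r\le\frac12\log_2N$, by an $r$-step protocol with $O(r^2N^{1+1/(2r)}/\delta^2)+T_{\rm free}$ shots, where $T_{\rm free}=O\big(N^{1+1/(2r)}\log^2N\,\log(N/\delta)\big)$.

(ii) For any single step $\varepsilon\le1/4$, by a one-step protocol with $O\big((N/\varepsilon^2+N^2\varepsilon^2)/\delta^2\big)+T_{\rm free}$ shots, where $T_{\rm free}=O\big(N^3\log^2N\,\log(N/\delta)\big)$.

In both cases $T_{\rm free}=o(\delta^{-2})$ as $\delta\to0$, which gives the starred rows of Table 1. Proofs are in Appendix B.

## 5 Discussion

For deep circuits of fixed dimension, forward gradients can be improved by a factor of order at least $N/\log^2N$, and nothing improves on the resulting cost. Rademacher directions suffice for this. What must change is the linear averaging and the use of a single step size.

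The dependence on $D$ is not optimised. We claim no practical gain for the networks in [1], where $N\approx D^2/2$, or for general many-qubit circuits, where $D$ is exponential. The natural setting is a long sequence of imperfectly calibrated gates on a small system.

Some control of the input or readout is also necessary. Take gates $e^{-i\theta_js_j\sigma_y/2}$ with uniform signs $s_j$, the fixed observable $\sigma_x$, and the fixed input with Bloch vector $(0,\sqrt{1-\eta^2},\eta)$, where $\eta=4\delta/\sqrt N\le1$. Then $f=\eta\sin(s\cdot\theta)$, so a shot carries at most $\eta^2$ nats about $s$. Error $\delta$ recovers all but $N/16$ signs on average, and Fano's inequality forces $\Omega(N^2/\delta^2)$ shots. On one qubit, calibrated general rotations at the two ends of the ansatz supply all the control that LADDER needs.

## Appendix A Proofs of the lower bounds

### A.1 Proof of Theorem 1

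Take gates $e^{-i\theta_js_j\sigma_y/2}$ with $s\in[-1,1]^N$, so that $g=s$. Given the experiments, the outcomes are independent. Outcome $t$, taken at $\theta_t$, has mean

$$\alpha_t+\beta_t\cos\psi_t,\qquad \psi_t=\varphi_t+s\cdot\theta_t,$$

where $\beta_t\ge0$ and $|\alpha_t|+\beta_t\le1$. Since $|\alpha_t+\beta_te^{i\psi_t}|\le1$, its variance is at least $\beta_t^2\sin^2\psi_t$.

Let $s$ be uniform and put $\chi(\theta)=\prod_j(\sin\theta_j)/\theta_j$. Then $\chi\ge-1/3$. The inequality $(\sin x/x)^2\le1/(1+x^2/3)$ also gives $\|\theta\|_2^2\chi(\theta)^2\le3$. We have $\mathbb E_s\sin\psi_t=\chi(\theta_t)\sin\varphi_t$ and

$$\mathbb E_s\sin^2\psi_t=\tfrac12\big(1-\chi(2\theta_t)\big)+\chi(2\theta_t)\sin^2\varphi_t\ \ge\ \tfrac13\sin^2\varphi_t .$$

Mean squared error is at least the expected conditional variance. Hence

$$\mathbb E\sum_t\|w_t\|_2^2\,\beta_t^2\sin^2\varphi_t\le3\delta^2.$$

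The bias is at most $1/2$, so $\mathbb E\hat g_j$ rises by at least $1$ as $s_j$ goes from $-1$ to $1$. For each choice of experiments, write this rise as the integral of the $s_j$-derivative. Averaging and summing over $j$ gives

$$\frac N2\le\mathbb E\sum_t\beta_t\,\big|\sin\varphi_t\;\chi(\theta_t)\;w_t\cdot\theta_t\big|\le\sqrt3\;\mathbb E\sum_t\beta_t|\sin\varphi_t|\,\|w_t\|_2\le3\delta\sqrt T .$$

The last step is Cauchy–Schwarz. ∎

### A.2 The information in one shot

For $x\in[-1,1]^N$, let gate $j$ be $\exp[-i\theta_j(\sigma_x\cos x_j+\sigma_y\sin x_j)/2]$. Then $g_j=\sin x_j$.

Let $U_j$ be the product of the first $j$ gates. Define unit vectors $z_0,\dots,z_N\in\mathbb R^3$ by $U_j^\dagger\sigma_zU_j=z_j\cdot\sigma$, and let $Q=Q(\theta,x)$ be the $3\times m$ matrix with these columns. Define $\partial:\mathbb R^N\to\mathbb R^m$ by $(\partial u)_j=u_j-u_{j+1}$ for $0\le j\le N$, with $u_0=u_{N+1}=0$.

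Changing $x_j$ conjugates gate $j$ by a $z$-rotation. Therefore

$$iU^\dagger\sum_ju_j\frac{\partial U}{\partial x_j}=\frac12\sum_ju_j(z_j-z_{j-1})\cdot\sigma=\frac12(Q\partial u)\cdot\sigma .$$

For any measurement, the Fisher information is at most four times the variance of this generator in the input state [12]. So the Fisher information of a shot in direction $u$ is at most $\|Q\partial u\|_2^2$.

The next lemma is a form of the van Trees inequality [13].

**Lemma 7.** For every protocol and every positive semidefinite $N\times N$ matrix $\Psi\ne0$,

$$\sup_x\mathbb E\|\hat g-g\|_2^2\ \ge\ \frac{(\operatorname{tr}\Psi)^2}{4\big(\pi^2\|\Psi\|_F^2+\mathbb E\sum_t\|Q(\theta_t,x)\,\partial\Psi\|_F^2\big)} .$$

On the right, $x$ has density $\prod_j\cos^2(\pi x_j/2)$.

*Proof.* Let $\ell$ be the $x$-gradient of the joint log-density of $x$ and the transcript. The prior vanishes on the boundary, so integration by parts gives

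$$\mathbb E\langle\hat g-g,\Psi\ell\rangle=\sum_j\Psi_{jj}\,\mathbb E\cos x_j\ge\tfrac12\operatorname{tr}\Psi .$$

The vector $\ell$ is the prior score, of covariance $\pi^2I$, plus one score per shot. The shot scores are martingale differences given $x$, so all cross terms vanish. Applying the Fisher bound to each column of $\Psi$ shows that $\mathbb E\|\Psi\ell\|_2^2$ is at most the bracket in the denominator. Cauchy–Schwarz finishes the proof. ∎

Since $\|Q\|_F^2=m$, every shot satisfies

$$\|Q\partial\Psi\|_F^2\le m\|\partial\Psi\|_{\rm op}^2. \tag{8}$$

At $\theta=0$ we have $Q\partial=0$. The singular values of $\partial$ are $\nu_k=2\sin\frac{\pi k}{2m}\in[2k/m,\,\pi k/m]$, for $1\le k\le N$.

### A.3 Proof of Theorem 2

Take $\Psi=(\partial^\top\partial)^{-1/2}$. Then

$$\|\partial\Psi\|_{\rm op}=1,\qquad \operatorname{tr}\Psi\ge\frac m\pi\ln m,\qquad \pi^2\|\Psi\|_F^2\le\frac{\pi^4}{24}m^2\le5m^2.$$

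Lemma 7 and (8) give the claim. ∎

### A.4 Proof of Theorem 3

**One step.** Let $\theta=\pm\varepsilon v$ and $s=\tan^2(\varepsilon/2)\in(0,1]$. Every rotation axis is orthogonal to the $z$-axis, so the averaged rotation multiplies the $z$-axis by $\cos\varepsilon$. Hence $\mathbb E_v\,z_j\cdot z_l=(\cos\varepsilon)^{|j-l|}$ for every $x$. This Toeplitz kernel has symbol

$$\frac{s}{s^2\cos^2(\omega/2)+\sin^2(\omega/2)} .$$

The symbol is at most $1/s$, and its product with $|1-e^{i\omega}|^2$ is at most $4s$. By Parseval's identity,

$$\mathbb E_v\|Q\partial u\|_2^2\le\min\big\{\|\partial u\|_2^2/s,\ 4s\|u\|_2^2\big\}. \tag{9}$$

**Gaps between steps.** Let the steps correspond to $s_1<\dots<s_r$, and put $\mu(t)=\min_l\max\{t/s_l,\,s_l/t\}$. Consider the intervals

$$J_0=(0,s_1],\quad J_1=[s_1,s_2],\quad\dots,\quad J_r=[s_r,\infty).$$

Let $t_i$ maximise $\mu$ on $J_i\cap[1/m,N/m]$, and set $\mu_i=\mu(t_i)$. If the intersection is empty, set $\mu_i=1$.

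The ratio of the endpoints of the intersection is at most $\mu_i$ for $i\in\{0,r\}$. For the other $i$ it is at most $\mu_i^2$, as one sees by evaluating $\mu$ at the geometric midpoint. These intersections cover $[1/m,N/m]$, so

$$\mu_0\,\mu_r\prod_{0<i<r}\mu_i^2\ge N .$$

The AM–GM inequality with weights $1,2,\dots,2,1$ now gives $\sum_i\sqrt{\mu_i}\ge rN^{1/(4r)}$.

Call $i$ *wide* if $\mu_i\ge4$, and let $\Gamma=\sum_{i\text{ wide}}\sqrt{\mu_i}$. If $N^{1/(4r)}<8$, then $N\le\Lambda\le16N\log_2^2N$, and Theorem 2 already gives the first claim. Otherwise the terms that are not wide sum to at most $2(r+1)\le4r$, so $\Gamma\ge\frac12rN^{1/(4r)}$.

**The test matrix.** Let $\Pi_i$ project onto the lowest $\lfloor mt_i\rfloor$ eigenvectors of $\partial^\top\partial$, and take

$$\Psi=\sum_{i\text{ wide}}\frac{\sqrt{\mu_i}}{t_i}\,\Pi_i .$$

We have $mt_i/2\le\lfloor mt_i\rfloor\le mt_i$, $t_i\ge1/m$ and $\|\partial\Pi_i\|_{\rm op}\le\pi t_i$. It follows that

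$$\operatorname{tr}\Psi\ge m\Gamma/2,\qquad\|\Psi\|_F\le m\Gamma,\qquad\|\partial\Psi\|_{\rm op}\le\pi\Gamma .$$

At an allowed step $s=s_l$, (9) and the triangle inequality give

$$\big(\mathbb E_v\|Q\partial\Psi\|_F^2\big)^{1/2}\le\pi\sqrt m\sum_{i\text{ wide}}\sqrt{\mu_i\min\{t_i/s,\ s/t_i\}} .$$

A wide interval between two steps has endpoint ratio at least $16$. So the $(a+1)$-st wide interval to the right of $s$ has $t_i/s\ge16^a\mu_i$, and the symmetric statement holds on the left. The sum is thus at most $2\sum_{a\ge0}4^{-a}=8/3$, and $\mathbb E_v\|Q\partial\Psi\|_F^2\le81m$.

Shot counts are chosen before $v$ is drawn, so the Rademacher rounds contribute at most $81mT$ in Lemma 7. By (8), the unrestricted shots contribute at most $\pi^2m\Gamma^2T_{\rm free}$. We obtain

$$\sup_x\mathbb E\|\hat g-g\|_2^2\ge\frac{m\Gamma^2}{16\big(81T+\pi^2m\Gamma^2(1+T_{\rm free}/m)\big)} . \tag{10}$$

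The right side increases with $m\Gamma^2$, and $m\Gamma^2\ge\Lambda/4$. This proves the first claim.

Bound (10) holds whenever some interval is wide. For $r=1$ and $N\ge16$, the larger of $ms$ and $N/(ms)$ is at least $\sqrt N\ge4$, and it equals $\mu_0$ or $\mu_1$. Since $\varepsilon^2/4\le s\le\varepsilon^2$, we get $m\Gamma^2\ge(N/\varepsilon^2+N^2\varepsilon^2)/8$. This proves the second claim. ∎

## Appendix B Analysis of LADDER

Write $C=B-A$. For a step $\varepsilon\le1/4$ and $z\in\mathbb C$, put

$$U_z(v)=e^{\varepsilon v_N(A_N+zC_N)}\cdots e^{\varepsilon v_1(A_1+zC_1)},\qquad \xi=P_N^\top\,\frac{dU_z}{dz}\Big|_{z=0}.$$

Thus $U_0=P_N$ and $R(\varepsilon v)=WU_1$. For matrix-valued functions of $v$, let $\|G\|_{L^2}^2=\mathbb E\|G\|_F^2$ and

$$(\mathcal DG)_j=\operatorname{skew}\mathbb E\big[v_jP_{j-1}GP_{j-1}^\top\big].$$

The adjoint is $\mathcal D^*u=\sum_jv_jP_{j-1}^\top u_jP_{j-1}$. Its summands are martingale differences, so $\mathcal D^*$ is an isometry and $\|\mathcal D\|\le1$.

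### B.1 Exactness to first order

**Lemma 8.** For every ladder, $\sum_k\mathcal M_k\mathcal D^k\xi^k=C$.

*Proof.* Fix a step $\varepsilon$. Duhamel's formula gives

$$\xi=\sum_lP_{l-1}^\top(\Phi_lC_l)P_{l-1},\qquad \Phi_l=\int_0^{\varepsilon v_l}e^{sL_l}ds=v_lS_l+L_lH_l .$$

Let $\xi_j=P_j\big[\sum_{l>j}P_{l-1}^\top(\Phi_lC_l)P_{l-1}\big]P_j^\top$, which depends only on $v_{j+1},\dots,v_N$. Since $e^{\varepsilon v_jL_j}=I+\Phi_jL_j$,

$$\xi_{j-1}=\Phi_jC_j+e^{\varepsilon v_jL_j}\xi_j=\xi_j+\Phi_j(C_j+L_j\xi_j).$$

Put $Z_j=\mathbb E\xi_j$ and $d_j=C_j+L_jZ_j$. The matrix $P_{j-1}\xi P_{j-1}^\top-\xi_{j-1}$ does not depend on $v_j$. Taking expectations with and without a factor $v_j$ gives

$$(\mathcal D\xi)_j=S_jd_j,\qquad Z_{j-1}=Z_j+L_jH_jd_j,\qquad Z_N=0 .$$

For $k<r$, let $\Delta=Z^k-Z^{k+1}$. Then $L_j\Delta_j=d_j^k-d_j^{k+1}$. Subtracting the two recursions shows that $\Delta$ satisfies (5) with $\gamma=\gamma_k$ and input

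$$u^k=(H^k-\gamma_k)d^k+(\gamma_k-H^{k+1})d^{k+1}.$$

So $L(Z^k-Z^{k+1})=\mathcal F_{\gamma_k}u^k$. Similarly $LZ^r=\mathcal F_0H^rd^r$. Telescoping,

$$C=d^1-LZ^1=d^1-\sum_{k<r}\mathcal F_{\gamma_k}u^k-\mathcal F_0H^rd^r=\sum_k\mathcal M_kS^kd^k .\qquad∎$$

### B.2 Stability of the decoder

Let $p=D(D-1)/2$, and let HS denote the Hilbert–Schmidt norm of an operator on tuples.

**Lemma 9.** For every ladder, $\|\mathcal M_k\|_{\rm op}\le5K/\varepsilon_k$ and $\|\mathcal M_k\|_{\rm HS}^2\le48Np\,(K+\mathbf 1_{k=1}\varepsilon_1^{-2})$.

*Proof.* We first bound the filter for $0<\gamma\le1/4$.

For the operator norm we use the energy argument known from the LMS algorithm [14]. Put $y_j=L_j\Delta_j$, so that $\Delta_{j-1}=\Delta_j+L_j(\gamma y_j+u_j)$. Skew-adjointness and $\|L_j\|^2\le1/\gamma$ give

$$\|\Delta_{j-1}\|_F^2\le\|\Delta_j\|_F^2-2\langle y_j,\gamma y_j+u_j\rangle+\frac{\|\gamma y_j+u_j\|_F^2}{\gamma}=\|\Delta_j\|_F^2-\gamma\|y_j\|_F^2+\frac{\|u_j\|_F^2}{\gamma}.$$

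Summing over $j$ yields $\|\mathcal F_\gamma\|_{\rm op}\le1/\gamma$.

For the Hilbert–Schmidt norm, let $u$ be standard Gaussian and put $M=L_j^*L_j\preceq4$. If $\operatorname{Cov}\Delta_j\preceq1/\gamma$, then

$$\operatorname{Cov}\Delta_{j-1}\preceq(I-\gamma M)^2/\gamma+M=1/\gamma-M+\gamma M^2\preceq1/\gamma .$$

By induction this holds for all $j$, and so $\|\mathcal F_\gamma\|_{\rm HS}^2=\sum_j\mathbb E\|y_j\|_F^2\le4Np/\gamma$.

The operator $\mathcal F_0$ has blocks $L_jL_l$ for $l>j$. Hence $\|\mathcal F_0\|_{\rm op}\le4N$ and $\|\mathcal F_0\|_{\rm HS}^2\le8N^2p$.

By (4), we have $\|(S^k)^{-1}\|\le2/\varepsilon_k$, $\|\gamma_{k-1}-H^k\|\le\gamma_{k-1}$ and $\|H^k-\gamma_k\|\le\varepsilon_k^2/2$. The two terms of $\mathcal M_k$ in (6) therefore obey the following bounds.

| Term | Operator norm | Squared HS norm |
|---|---|---|
| First, $k=1$ | $2/\varepsilon_1$ | $4Np/\varepsilon_1^2$ |
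| First, $k>1$ | $2/\varepsilon_k$ | $16NpK$ |
| Second, $k<r$ | $K/\varepsilon_k$ | $4NpK$ |
| Second, $k=r$ | $4N\varepsilon_r\le4K/\varepsilon_r$ | $8N^2p\,\varepsilon_r^2\le8NpK$ |

The triangle inequality completes the proof. ∎

### B.3 A remainder bound independent of depth

A term-by-term Taylor estimate would lose a factor of $N$. The random signs remove this loss.

**Lemma 10.** If $\|C\|\le\rho$, $\varepsilon\le1/4$ and $\varepsilon\rho\le1/8$, then $\|P_N^\top U_1-I-\xi\|_{L^2}\le46\sqrt D\,\varepsilon^2\rho^2$.

*Proof.* Let $|z|\le\tau:=1/(4\varepsilon\rho)$. On complex matrices define

$$\mathcal G_jG=\varepsilon\big[(A_j+zC_j)^\dagger G+G(A_j+zC_j)\big].$$

Averaging over $v_N,\dots,v_1$ in turn gives

$$\|U_z\|_{L^2}^2=\big\langle I,\ \cosh\mathcal G_1\cdots\cosh\mathcal G_N\,I\big\rangle .$$

The operator $\mathcal G_j$ differs from the skew-adjoint operator $\varepsilon L_j$ by at most $\eta_j:=2\varepsilon|z|\,\|C_j\|_F$ in norm. Here $\sum_j\eta_j^2\le1/4$, and in particular $\|\mathcal G_j\|\le1$.

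Put $\mathcal S=\sinh(\mathcal G_j/2)$. The power series gives $\|\mathcal S\|\le\sinh\frac12$. Comparing it with the series of the skew-adjoint operator $\sinh(\varepsilon L_j/2)$ gives $\|\mathcal S+\mathcal S^*\|\le\eta_j\cosh\frac12$.

Now $\cosh\mathcal G_j=I+2\mathcal S^2$. For a unit vector $u$, with $y=\|\mathcal Su\|$,

$$\begin{aligned}\|(I+2\mathcal S^2)u\|^2&=1-4y^2+4\operatorname{Re}\langle(\mathcal S+\mathcal S^*)u,\mathcal Su\rangle+4\|\mathcal S^2u\|^2\\&\le1-4(1-\|\mathcal S\|^2)y^2+4\|\mathcal S+\mathcal S^*\|\,y\\&\le1+\frac{\|\mathcal S+\mathcal S^*\|^2}{1-\|\mathcal S\|^2}\ \le\ 1+2\eta_j^2 .\end{aligned}$$

Hence $\|\cosh\mathcal G_j\|\le e^{\eta_j^2}$, and $\|U_z\|_{L^2}^2\le De^{1/4}\le2D$.

The map $z\mapsto U_z$ is entire with values in $L^2$. By Cauchy's estimate, its $k$-th Taylor coefficient has norm at most $\sqrt{2D}\,\tau^{-k}$. Since $\tau\ge2$, the terms with $k\ge2$ sum at $z=1$ to at most $2\sqrt{2D}\,\tau^{-2}\le46\sqrt D\,\varepsilon^2\rho^2$. ∎

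### B.4 Proof of Proposition 4

Let $\eta=\|\hat W-W\|_F$. Clipping singular values is the projection onto a convex set containing $W$, so $\mathbb E\eta^2\le D^4/T_0$. Condition on $\hat W$.

*Bias.* By (2) and (3), $\mathbb EX=\mathcal D(P_N^\top\hat W^\top WU_1)$. We have $\mathcal DI=0$ and $\|\hat W^\top W-I\|_F=\eta$. For $c_0\le1/8$, Lemma 10 therefore gives

$$\|\mathbb EX^k-\mathcal D^k\xi^k\|\le46\sqrt D\,\varepsilon_k^2\rho^2+\eta .$$

Apply Lemmas 8 and 9 and sum the two geometric series:

$$\|\mathbb EA'-B\|\le10K\big(46\sqrt D\,\varepsilon_1\rho^2+\eta/\varepsilon_r\big).$$

*Variance.* For any tuple $u$ of skew-symmetric matrices, $\langle X,u\rangle=\langle Y,\hat WP_N\,\mathcal D^*u\rangle$. By (2) and the isometry property, $\mathbb E\langle X,u\rangle^2\le D^2\|u\|^2$. So $\operatorname{Cov}X\preceq D^2$, and level $k$ contributes variance at most $D^2\|\mathcal M_k\|_{\rm HS}^2/T_k$.

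The levels are independent given $\hat W$. Averaging over $\hat W$,

$$\mathbb E\|A'-B\|^2=O\Big(K^2D\varepsilon_1^2\rho^4+\frac{K^2D^4}{\varepsilon_r^2T_0}+D^4N\sum_{k=1}^r\frac{K+\mathbf 1_{k=1}\varepsilon_1^{-2}}{T_k}\Big)=O(c_0^2+1/c_1)\,\rho^2 .$$

Choose $c_0$ small and $c_1$ large. ∎

### B.5 Proof of Theorem 5

*Error.* Initially $\|B-A\|\le\sqrt{DN}\le\rho_{i_*}$. Suppose stage $i$ begins with $\|B-A\|\le\rho_i$. By Proposition 4 and Markov's inequality, each refinement lands within $\rho_i/6$ of $B$ with probability at least $0.91$. By Hoeffding's inequality, more than half of the $7i$ refinements do so, except with probability at most $8^{-i}$.

In that event a qualifying output exists, and the selected one is within $\rho_i/3+\rho_i/6=\rho_{i-1}$ of $B$. Both projections in step 3 are onto convex sets containing $B$, so they preserve this bound. They also leave a tuple of skew-symmetric contractions.

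Stage $l$ always moves the model by at most $\rho_l$. If the first failure occurs at stage $i$, the final error is therefore at most $3\rho_i$. Hence

$$\mathbb E\|\hat B-B\|^2\le\rho_0^2+\sum_{i\ge1}8^{-i}\cdot9\rho_i^2=10\rho_0^2=\tfrac25\delta^2 .$$

The final estimate of $W$ adds at most $\delta^2/2$, which proves (7).

*Cost.* At stage $i$ we have

$$r=O(\log N),\qquad \varepsilon_1^{-2}=O(1+D\rho_i^2),\qquad \varepsilon_r^{-2}\le\max\{2N,\varepsilon_1^{-2}\}.$$

One refinement therefore uses

$$O\big(D^4N(\rho_i^{-2}\log^2N+D)\big) \tag{11}$$

shots. Multiply by $7i$ and sum over $1\le i\le i_*=O(\log(DN/\delta))$. ∎

### B.6 Proof of Theorem 6

For (i), take the ladder with $r$ levels, $K=N^{1/(2r)}\ge2$ and $\varepsilon_1=1/(4\sqrt K)$. Then $N\varepsilon_r^2=K/16$. For (ii), take $r=1$, $\varepsilon_1=\varepsilon$ and $K=\max\{2,N\varepsilon^2\}$.

Run LADDER, but use this ladder at every stage with $K\sqrt D\,\varepsilon_1\rho_i\le c_0$. Proposition 4 applies at those stages, so the proof of (7) is unchanged. Each such refinement costs $O(\Lambda/\rho_i^2)$, where $\Lambda=r^2NK$ in case (i) and $\Lambda=N/\varepsilon^2+N^2\varepsilon^2$ in case (ii). Their total cost is $O(\Lambda/\delta^2)$.

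Count the shots of the earlier stages as unrestricted. These stages have $\rho_i^{-1}=O(K\varepsilon_1)$. Since $K\varepsilon_1\le N$, there are $O(\log N)$ of them. By (11),

$$T_{\rm free}=O\big(N(1+K^2\varepsilon_1^2)\log^2N\,\log(N/\delta)\big).$$

Finally, $K^2\varepsilon_1^2=N^{1/(2r)}/16$ in case (i), and $K^2\varepsilon_1^2\le N^2$ in case (ii). ∎
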